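# A RANDOMIZED ACCEPT/REJECT DIRECT SEARCH FOR LIPSCHITZ FUNCTIONS: GOLDSTEIN STATIONARITY IN $\tilde O(n\delta^{-1}\epsilon^{-3})$ TRIALS FROM A PERTURBED START

Claude

*Autonomous unpublished manuscript*

**Abstract.** García-Palomares and Rodríguez showed that, if $f$ is convex near a limit of the unsuccessful iterates of their direct search, then its derivatives there are nonnegative along finitely many search directions. We remove convexity, obtain stationarity in all directions, and bound the work. Our method learns only whether a trial point passes the sufficient decrease test, and it must move when the point passes. It is randomized, starts from a small random perturbation of the given point, and uses exact tests and exact arithmetic. Let $f$ be $L$-Lipschitz on $\mathbb R^n$ with initial gap $\Delta$, and let the coefficient of the quadratic decrease term lie in $[0,L/\delta]$. After $\tilde O(nL^2\epsilon^{-2}(1+\Delta/(\delta\epsilon)))$ trials the method returns a point that is $(\delta,\epsilon)$-Goldstein stationary in expectation. Up to logarithms, this is the Kornowski–Shamir bound for methods that read function values and need not descend. With decreasing parameters, almost surely every limit point near which $f$ is Lipschitz is Clarke stationary.

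**Key words.** nonsmooth function, direct search, sufficient decrease, Goldstein subdifferential, worst-case complexity, parallel algorithms

**AMS subject classifications.** 90C56, 65K05, 49J52

## 1. Introduction.

We study the unconstrained minimization of a nonsmooth function $f:\mathbb R^n\to\mathbb R$ by methods of the following kind. The method keeps an *incumbent* $x$ and proposes a trial point $y$. The trial is *accepted*, and replaces $x$, exactly when

$$F(y):=f(y)-f(x)+\sigma\|y-x\|^2<0. \tag{1.1}$$

Here $\sigma\ge0$ is fixed, and $\sigma=0$ gives simple decrease. We speak of an *accept/reject search* when the trial points depend on $f$ only through the outcomes of (1.1). The sequential implementations of García-Palomares and Rodríguez [10] select their trial points from tests of this type.

Theorem 3.5 of [10] concerns a limit $x$ of unsuccessful iterates. If $f$ is convex near $x$, then $f'(x,\pm d)\ge0$ for every $d$ in a finite searching set. Theorem 3.4 of that paper gives $\nabla f(x)=0$ under strict differentiability. The authors observe that the first conclusion does not make $x$ a minimizer, even when $f$ is convex.

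Later methods reach Clarke stationarity when the refining directions are dense [1, 23]; see the survey [9]. Fresh random directions alone can fail on convex functions [13]. Complexity bounds for nonsmooth direct search are scarce. The bound in [11] needs a smoothing of $f$ supplied by the user. The closest result we know for general Lipschitz functions is due to Palmieri, Rinaldi, and Shashaani [19]. It allows noisy values, but its number of trial points contains the factor $\epsilon^{1-n}$.

Polynomial bounds are known with richer information. Protasov [20] treats convex functions from their values. For Lipschitz functions, Zhang et al. [24] bound the number of gradients needed for stationarity in the sense of Goldstein [12]. Kornowski and Shamir [15] need $O(nL^2\Delta\delta^{-1}\epsilon^{-3})$ function values, which may be noisy. Comparisons between arbitrary pairs of points are used in [2, 22]. All these methods can examine the slope of $f$ above the best value found so far, which an accept/reject search cannot do. Deterministic methods need exponentially many queries, even with derivatives [7, 14].

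We prove two results for a randomized accept/reject search with a randomly perturbed starting point.

(a) If $f$ is Lipschitz and bounded below, and $\sigma\le L/\delta$, the search attains the bound of [15] up to logarithms (Theorem 3.6).

(b) For any Borel function and any $\sigma\ge0$, a version with decreasing parameters has this property almost surely: every limit point near which $f$ is Lipschitz is Clarke stationary (Theorem 3.7). Under the local convexity assumed in [10], the point is a local minimizer.

The main contribution is (a). We keep the acceptance test of [10], but replace its searching set and its stepsize rule.

Two difficulties arise. First, a rejection reveals nothing about the gradient at the rejected point. We show that a randomized line search meets the obstruction at *accepted* points often enough. Second, the tests reveal the direction of a gradient but not its length. We therefore learn the search direction by a rule that works for every assignment of lengths.

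Several ingredients are borrowed. The use of an online learner, with gradients sampled along its steps, is due to Cutkosky, Mehta, and Orabona [5]. Cutting planes in the space of directions appear in [6], and insensitivity to scale is the idea behind Cover's portfolios [4]. Random perturbation to obtain local linearity is used for convex functions in [16]. Our shrinking bracket resembles that of slice sampling [18]. Other sources are named where they are used.

Section 2 gives the assumptions and two facts about Lipschitz functions. Section 3 presents the algorithms and their analysis. Section 4 explains why the start must be perturbed, and section 5 concludes.

As for notation, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $t_+=\max\{t,0\}$. A *cube of radius* $\rho$ is a translate of $\rho[-n^{-1/2},n^{-1/2}]^n$. Each occurrence of $\xi$ in an algorithm is a fresh uniform sample from $[-n^{-1/2},n^{-1/2}]^n$, so $\|\xi\|\le1$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms.

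## 2. Stationarity and descent for nonsmooth functions.

Let $\partial f$ be the Clarke subdifferential [3], and put

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial f(y),\qquad \mu_\delta(x)=\min\{\|g\|:g\in\partial_\delta f(x)\}.$$

The point $x$ is *$(\delta,\epsilon)$-Goldstein stationary* if $\mu_\delta(x)\le\epsilon$. If $\mu_\delta(x)>0$, the unit vector $v$ opposite to the shortest element of $\partial_\delta f(x)$ satisfies

$$g^Tv\le-\mu_\delta(x)\quad\text{for all }g\in\partial_\delta f(x). \tag{2.1}$$

By Lebourg's mean value theorem, $f$ then decreases along $v$ at rate at least $\mu_\delta(x)$ throughout $B(x,\delta)$.

The complexity bound uses the following conditions.

A1. $f$ is $L$-Lipschitz on $\mathbb R^n$.

A2. The given point $x_0$ satisfies $f(x_0)-\inf f\le\Delta$.

A3. $0\le\sigma\le L/\delta$.

The first lemma says that a Lipschitz function is nearly linear at a random point and a random scale. It is an elementary form of quantitative differentiation; compare [8].

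**LEMMA 2.1.** *Let $f$ be 1-Lipschitz, and let $1/\eta\ge4n^2$ be an integer. Let $y$ be uniform on a cube of radius $\rho$, and let $j$ be independent of $y$ and uniform on $\{1,\dots,\eta^{-8}\}$. Divide the cube into congruent cubic cells of radius $\rho\eta^{11j}$. Let $C$ be the cell containing $y$, let $g$ be the mean of $\nabla f$ over $C$, and put $s=\rho\eta^{11j+3}$. If a random vector $b$ satisfies $\|b\|\le s/\eta$ and is conditionally independent of $y$ given $(j,C)$, then*

$$\mathbb P\big(|f(y+b)-f(y)-g^Tb|>\eta^2s\big)\le7\eta .$$

*Proof.* Let $m_k(y)$ be the mean of $\nabla f$ over the cell of radius $\rho\eta^{11k}$ containing $y$. This is a martingale bounded by 1, so $\sum_k\mathbb E\|m_{k+1}-m_k\|^2\le1$. Hence $\mathbb E\|m_{j+1}(y)-g\|\le\eta^4$.

Fix $j$, $C$, and $b$. The function $h(z)=f(z)-g^Tz$ is 2-Lipschitz. Let $\bar h(z)$ be its mean over the cube $W_z$ of radius $\eta^3s$ centered at $z$. Then $|h-\bar h|\le2\eta^3s$.

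The cells of the next generation have radius $\eta^8s$. If $W_z\subset C$, those contained in $W_z$ cover all but a fraction $2n\eta^5$ of it. Therefore

$$\|\nabla\bar h(z)\|\le4n\eta^5+\operatorname*{mean}_{W_z}\|m_{j+1}-g\|.$$

Since $C$ has radius $s/\eta^3$, the event $I=\{B(y,2s/\eta)\subset C\}$ fails with probability at most $2n^{3/2}\eta^2\le\eta$. On $I$, integrate the last bound from $y$ to $y+b$. Average over $y$, noting that all the translates involved stay in $C$, and then over $(j,C,b)$. This gives

$$\mathbb E\big[1_I\,|h(y+b)-h(y)|/s\big]\le4\eta^3+\eta^{-1}(4n\eta^5+\eta^4)\le6\eta^3 .$$

Markov's inequality finishes the proof. ∎

The second lemma compares two kinds of improving points on a line: those with an obstruction a short way ahead, and those where descent is slow or absent. We use the one-sided maximal inequality of Riesz [21]. For measurable $A\subset\mathbb R$ and $c>0$, it says that the set of $t$ with $|A\cap[t,t+r]|\ge cr$ for some $r>0$ has measure at most $|A|/c$.

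**LEMMA 2.2.** *Let $0<\ell<H$ and $0<\theta\le1$, and let $\Psi\in C^1[\ell,H]$ satisfy $\Psi'\le2$. Let $E_1$ be the set of $t\in[\ell,H]$ such that $\Psi(t)<0$ and*

$$\Psi(t+t')\ge\Psi(t)-\theta t'/4\quad\text{for some }0<t'\le\min\{2t,H-t\}.$$

*Let $E_2=\{t\in[\ell,H]:\Psi(t)<0,\ \Psi'(t)\ge-\theta/2\}$. Then $\nu(E_1)\le(30/\theta)\,\nu(E_2)$, where $d\nu=dt/t$.*

*Proof.* Let $t\in E_1$. Let $r$ be the first number in $(0,t']$ with $\Psi(t+r)=0$, or $r=t'$ if there is none. Then $\Psi<0$ on $[t,t+r)$. With $m=|E_2\cap[t,t+r]|$ we have

$$-\theta r/4\le\Psi(t+r)-\Psi(t)\le2m-\theta(r-m)/2 ,$$

so $m\ge\theta r/10$. As $t+r\le3t$, it follows that $\nu(E_2\cap[t,t+r])\ge(\theta/30)\,\nu([t,t+r])$. Apply the maximal inequality in the variable $\ln t$. ∎

## 3. Sequential and parallel algorithms.

### 3.1. The search direction.

We need two subroutines. The first recovers a direction from signs. It is a version of the orthogonal-complement construction of Scheinberg and Xiong [22].

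**LEMMA 3.1.** *Let $0<\eta\le e^{-8}$. There is a deterministic procedure that asks at most $2n\ln(1/\eta)$ yes/no questions about unit vectors $d$ and returns a unit vector $a$, with the following property. Suppose that $\|w\|=1$ and $\eta\le\tau\le1/(4\sqrt n)$, that "yes" implies $w^Td\ge-\tau$, and that "no" implies $w^Td\le\tau$. Then $\|a-w\|\le4\sqrt n\,\tau$.*

*Proof.* Keep an orthonormal list, initially the coordinate vectors. Take two members $d',d''$ and ask about $d'$. The answer identifies one of $\pm d'$ as having $w^Td\ge-\tau$, and the other as having $w^Td\le\tau$.

Bisect the half-circle from $d'$ through $d''$ to $-d'$, keeping one endpoint of each kind. After $\lceil\log_2(\pi/\eta)\rceil$ questions, an endpoint $d$ satisfies $|w^Td|\le2\tau$. Replace $d',d''$ by one unit vector of their plane orthogonal to $d$.

After $n-1$ such steps one vector $d$ remains. The component of $w$ orthogonal to it has norm $r\le2\sqrt n\,\tau\le1/2$. Thus $|w^Td|>\tau$, and one more question determines the sign of $w^Td$. Return $\pm d$ accordingly. The error is at most $2r$. ∎

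The second subroutine selects search directions. The weights $\omega_k$ below will be gradient lengths, which the rule never sees.

**LEMMA 3.2.** *Let $0<\alpha\le1$, and let $T\ge\min\{64/\alpha^2,\,12n\ln(8/\alpha)\}$ be an integer. There is a deterministic rule that computes $u_k\in B(0,1)$ from unit vectors $a_1,\dots,a_{k-1}$, with the following property. Suppose that $\|v\|=1$, $\mu\ge\alpha$, $0<\omega_k\le1$, and $\omega_ka_k^Tv\ge\mu/2$ for $k=1,\dots,T$. Then*

$$\sum_{k=1}^T\omega_k(a_k^Tu_k)_+\ge\mu T/200. \tag{3.1}$$

*Proof.* Write $z_k=a_k^Tu_k$, and let $Z$ be the sum in (3.1).

Suppose first that $T\ge64/\alpha^2$. Put $u_1=0$, $\gamma_k=(z_k)_++\alpha/8$, and $\tau=\alpha/(8\sqrt T)$. Let $u_{k+1}$ be the projection of $u_k+\tau a_k/\gamma_k$ onto $B(0,1)$. Then

$$\|u_{k+1}-v\|^2\le\|u_k-v\|^2-2\tau\,a_k^T(v-u_k)/\gamma_k+1/T .$$

Summing gives $\sum_ka_k^T(v-u_k)/\gamma_k\le1/\tau\le T$. Since $z_k\le\gamma_k$, we get $\sum_k1/(\omega_k\gamma_k)\le4T/\mu$. By the Cauchy–Schwarz inequality, $\sum_k\omega_k\gamma_k\ge\mu T/4$. Hence $Z\ge\mu T/8$.

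Otherwise $T\ge12n\ln(8/\alpha)$. Let $P_1$ be the indicator of $B(0,1)$. Let $u_k$ be the centroid of the density $P_k$, or $0$ if $P_k$ has no mass. Define

$$P_{k+1}(w)=P_k(w)\min\{1,(a_k^Tw)_+/(2z_k)\}.$$

When $z_k\le0$, the last factor means the indicator of $a_k^Tw>0$. Each $P_k$ is log-concave.

A half-space containing the centroid of a log-concave density carries at least $1/e$ of its mass [17, Lemma 5.12]. The factor is at most $1/2$ on $\{a_k^Tw\le z_k\}$. So each step multiplies the total mass by at most $1-1/(2e)\le e^{-1/6}$.

On $B(v/2,\alpha/8)$ we have $a_k^Tw\ge\mu/(8\omega_k)$. The factor there is at least $\exp(-16\omega_k(z_k)_+/\mu)$. Consequently $(\alpha/8)^ne^{-16Z/\mu}\le e^{-T/6}$, which gives $Z\ge\mu T/192$. ∎

### 3.2. Sequential algorithm.

The search runs in *epochs*. We describe an epoch for $\delta=1$; in general, all lengths are measured in units of $\delta$. Given $0<\alpha\le1$, choose $\eta$ such that

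$$1/\eta\ \text{is an integer},\qquad \eta\le c_0(\alpha/n)^{50}, \tag{3.2}$$

where $c_0>0$ is a sufficiently small absolute constant. Set

$$\Lambda=\ln(1/\eta),\qquad Q=\lceil40\Lambda\rceil,\qquad T=Q^2+\lceil\min\{64/\alpha^2,12n\ln(8/\alpha)\}\rceil,$$

$$\beta=\frac{\alpha}{2000\sqrt\Lambda},\qquad\theta=\frac{\alpha\beta}8,\qquad M=\lceil2000T/\theta\rceil,\qquad\lambda=\frac1{4M}.$$

The state consists of the incumbent $x$, a direction $u$, and a scale $s$. There are four operations.

- A *probe of $d$* is the trial $x+sd+\eta s\xi$.
- A *line trial of length $t$* is the trial $x+tu+\eta s\xi$. With it, draw $j$ uniformly from $\{1,\dots,\eta^{-8}\}$ and put $s'=(\eta s)\eta^{11j+3}$. If the trial is accepted, $s$ becomes $s'$.
- An *update* runs the procedure of Lemma 3.1, answering "yes" for $d$ when a probe of $d$ is accepted. It passes the result to the rule of Lemma 3.2, which supplies the next $u$. An update ends the current cycle of the algorithm below.
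- A *test* probes $u+\beta\zeta$, with $\zeta$ uniform on $[-1,1]^n$. If the probe is rejected, an update follows.

Given everything drawn before its $\xi$, each trial point is uniform on a cube of radius $\eta s$. We call this number the *radius* of the point.

**PROTOTYPE ALGORITHM 3.1** (one epoch).

Data: the incumbent $x$, its radius $\rho$, and the parameters $\alpha,\eta$.

Replace $\rho$ by $\rho/\lceil\rho\rceil$ for this epoch. Draw $j$ as above and put $s=\rho\eta^{11j+3}$. Restart the rule of Lemma 3.2 and put $u=u_1$.

A *cycle* consists of the following steps.

1. Perform a test.
2. Make a line trial with $t$ uniform on $[0,\lambda]$, and toss a coin with heads probability $\theta(1-t/\lambda)$. **If** the trial is accepted, perform an update on heads or a test on tails, and end the cycle.
3. Put $\ell=s$ and $H=t$. **While** $H>2\ell$, but at most $Q$ times, make a line trial with $\ln t$ uniform on $[\ln\ell,\ln H]$:
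   - **if** it is rejected, put $H=t$;
   - **else** put $\ell=t$ and $H=H-t$, and perform a test.

**Repeat** cycles **until** $T$ updates or $M$ cycles have been completed.

Whatever $f$ is, an epoch makes at most

$$N:=M(2Q+2)+2n\Lambda T=O(n\alpha^{-2}\Lambda^4) \tag{3.3}$$

trials. For $c_0$ small, (3.2) gives

$$n,\ Q,\ 1/\alpha,\ 1/\theta,\ 1/\lambda\ \le\ N\ \le\ \eta^{-1/20}.$$

Also $s\le\eta^{14}$ and $\lambda\le\theta/(8000Q^2)$. We use these inequalities without further comment. The line trials of one cycle reach at most $\lambda$ along $u$. Hence all trial points lie within $1/3$ of the start of the epoch.

### 3.3. Convergence.

Through Theorem 3.5 we assume that $f$ is 1-Lipschitz, $\delta=1$, $0\le\sigma\le1$, and $\ln(1/\rho)\le\eta^{-9}$. In the next two lemmas $\rho\le1$, and the start $x^0$ is uniform on a cube of radius $\rho$. Write $\mu=\mu_1(x^0)$.

The *anchor* is the latest accepted line trial point, or $x^0$ if there is none. Lemma 2.1 attaches a vector $g$ to it, and the scale in that lemma is the current $s$. The cell of the anchor lies in $B(x^0,1)$, so $g\in\partial_1f(x^0)$. If $\mu\ge\alpha$, then (2.1) gives one unit vector $v$ such that every anchor satisfies

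$$g^Tv\le-\mu,\qquad\alpha\le\|g\|\le1. \tag{3.4}$$

Put $\kappa=-g^Tu$. A test is *slow* if $\kappa\le\theta$ when it is performed.

For a line trial from $x$, accepted or not, let $g'$ be the vector that Lemma 2.1 attaches to the trial point. Define

$$\psi(\tau)=F(x+\tau u+\eta s\xi),\qquad\Psi(\tau)=\frac1{s'}\int_\tau^{\tau+s'}\psi .$$

These functions do not depend on the random length $t$. The quadratic term of $F$ has slope at most $3\lambda$ on the relevant range. Thus $|\Psi'|\le2$ and $|\Psi-\psi|\le s'$ on $[0,\lambda]$.

We call the epoch *regular* if the following four properties hold.

R1. Every line trial has $|\psi(t)|>2s'$ and $|\Psi'(t)-g'^Tu|\le\theta/2$.

R2. Every length drawn in step 2 is at least $s$. Every loop in step 3 that is not ended by an update ends with $H\le2\ell$.

R3. Every test has $g^T\zeta\le\sqrt{2\Lambda}$.

R4. Every probe $y$, and every line trial $y$ of length at most $2s$, has $|F(y)-g^T(y-x)|\le3\eta^2s$.

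In a regular epoch, R4 implies that a probe of $d$ satisfies

$$\text{accepted}\ \Rightarrow\ g^Td\le2\eta,\qquad\text{rejected}\ \Rightarrow\ g^Td\ge-2\eta. \tag{3.5}$$

**LEMMA 3.3.** *The probability that $\mu\ge\alpha$ and the epoch is not regular is at most $\eta^{2/3}$.*

*Proof.* For R1, condition on the past and on $t$. On the cube of the trial point, $F$ decreases along $v$ at rate at least $\alpha/2$. So $\{|F|\le2s'\}$ meets each chord parallel to $v$ in length at most $8s'/\alpha$. A cube of side $b$ has projections of area at most $\sqrt n\,b^{n-1}$. The first condition therefore fails with probability at most $4n\eta^{14}/\alpha\le\eta$. The second fails with probability at most $7\eta$, by Lemma 2.1 applied to the vector $s'u$.

For R2, a length in step 2 is below $s$ with probability $s/\lambda\le\eta$. Each new anchor adds at most $15\eta^{-8}\Lambda$ to $\ln(1/s)$. Hence $\ln(H/\ell)\le2\eta^{-9}$ when step 3 begins. After a pass, $\ln(H/\ell)$ is at most $\max\{U,1-U\}$ times its previous value, where $U$ is uniform on $[0,1]$. This factor has mean $3/4$. So the loop is unfinished after $Q$ passes with probability at most $3\eta^{-9}(3/4)^Q\le\eta$.

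By Hoeffding's inequality, a test violates R3 with probability at most $\eta$.

For R4 we must allow for the adaptive choice of probes. Let $y_0$ be $x^0$ or a given line trial point. Condition on everything drawn before $y_0$, including its length. Then $y_0$ is uniform on its cube. Let $j,C,g,s$ be attached to it as in Lemma 2.1.

Define a *model run*, which continues the epoch from the anchor $y_0$ with the same subsequent random numbers. In the model run, a probe $y$ from $x$ is accepted exactly when $g^T(y-x)<0$, and every line trial is rejected.

The offsets $y-y_0$ in the model run are conditionally independent of $y_0$ given $(j,C)$. For probes and for line trials of length at most $2s$, their norms are at most $s/\eta$. By Lemma 2.1, except with probability $7N\eta$, all these points satisfy

$$|f(y)-f(y_0)-g^T(y-y_0)|\le\eta^2s .$$

Each incumbent of the model run is $y_0$ or one of these points, and $\sigma\|y-x\|^2\le\eta^2s$. Hence the inequality in R4 holds along the model run.

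If $\|g\|\ge\alpha$, the density of $g^T\xi$ is at most $n/(2\alpha)$. Thus, except with probability $3nN\eta/\alpha$, every probe of the model run has $|g^T(y-x)|>3\eta^2s$. Its true outcome then equals its model outcome. By induction, if $y_0$ becomes an anchor, the two runs make the same trials up to and including the next accepted line trial. So R4 holds while $y_0$ is the anchor.

There are at most $N+1$ choices of $y_0$. All the exceptional probabilities add up to at most $30N^4\eta\le\eta^{2/3}$. ∎

**LEMMA 3.4.** *Condition on a start $x^0$ for which $\mu\ge\alpha$ and the probability $p$ of an irregular epoch is at most $\eta^{1/3}$. Then the expected number of slow tests is at most $11T$. With probability at least $1/2$, the epoch is regular and makes $T$ updates.*

*Proof.* Note that $Np\le N^{-5}$.

The variable $X=g^T\zeta/\|g\|$ is symmetric, with $\mathbb EX^2=1/3$ and $\mathbb EX^4\le1/3$. The Paley–Zygmund inequality gives $\mathbb P(X\ge1/4)\ge3/32$. A slow test with $X\ge1/4$ has

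$$g^T(u+\beta\zeta)\ge-\theta+\alpha\beta/4=\theta .$$

In a regular epoch it causes an update, by (3.5). Hence the expected number of slow tests is at most $(32/3)(T+Np)\le11T$.

Let $K$ be the number of cycles. Call a cycle *wasted* if step 2 draws $t>3\lambda/4$, or step 3 draws some $t>(1-1/(16Q))H$. Each draw of the latter kind has conditional probability at most $1/(8Q)$, because $H>2\ell$. The expected number of wasted cycles is therefore at most $(3/8)\mathbb EK$. In a regular epoch, every other cycle is of one of four types.

(i) *The cycle contains an update.* There are at most $T$ of these.

(ii) *The trial in step 2 is accepted, with $t\le3\lambda/4$.* The coin then causes an update with probability at least $\theta/4$. The expected number of these cycles is at most $4T/\theta$.

(iii) *There is no update and no accepted line trial.* By R2, the last rejected length lies in $[s,2s]$. By R4, $\kappa\le2\eta\le\theta$, so the test in step 1 was slow. The expected number of these cycles is at most $11T$.

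(iv) *There is no update, and step 3 accepts a line trial.* Let $y$ be the last such trial, with length $t$ and associated $\psi,\Psi,s'$. We claim that $t$ belongs to the set $E_1$ of Lemma 2.2, formed with $\Psi+s'$ and the interval from which $t$ was drawn.

Let $s_0$ be the scale at the start of the cycle, and put $r=N\eta s_0$. In steps 2 and 3, the random perturbations and the probes displace any point from its nominal position on the search line by at most $r$ in total.

Let $t'$ be the final value of $H$. The last rejected line trial point $z$ lies within $2r$ of $y+t'u$. By R2, $t'\le2t$. If $z$ was tried after $y$, then $t'\ge t$. If it was tried before $y$, then $t'\ge t/(16Q)$, since the cycle is not wasted. In both cases $t+t'$ lies in the interval from which $t$ was drawn.

Let $x'$ be the incumbent from which $z$ was rejected. It precedes $y$, equals $y$, or is the probe following $y$. So $f(x')\ge f(y)-r$. Accepted lengths do not decrease during step 3, so the length of the trial $z$ was at most $\min\{\lambda,(Q+2)t\}$. Thus

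$$f(z)\ge f(x')-\|z-x'\|^2\ge f(y)-r-4\lambda Qt\ge f(y)-r-\theta t'/100 .$$

Since $t\ge s_0$, we also have $s'\le r\le16NQ\eta t'\le\theta t'/100$. It follows that

$$\Psi(t+t')-\Psi(t)\ge-2s'-3r-\theta t'/100-3\lambda t'\ge-\theta t'/4 .$$

Finally, $\Psi(t)+s'<0$ by R1. This proves the claim.

Apply Lemma 2.2 to each draw in step 3, conditionally on the past and on its $\xi$ and $j$. The expected number of draws in $E_1$ is at most $30/\theta$ times the expected number in $E_2$. A draw in $E_2$ has $\psi(t)<0$ and is accepted. In a regular epoch, R1 shows that the test following it is slow. The expected number of cycles of type (iv) is therefore at most $(30/\theta)(11T+Np)\le360T/\theta$.

Irregular epochs contribute at most $Mp\le1$ to $\mathbb EK$. Adding up,

$$\mathbb EK\le(3/8)\mathbb EK+380T/\theta,$$

so $\mathbb EK\le0.31M$. An epoch with fewer than $T$ updates has $K=M$. Markov's inequality completes the proof. ∎

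We can now show that an epoch obtains, in expectation, a fixed fraction of the decrease guaranteed by (2.1). Call a point $x$ *poor for $\rho$* if $\mu_1(x)\ge\alpha$ and an epoch with data $(x,\rho)$ lowers $f$ by less than $10^{-7}\mu_1(x)$ in expectation.

**THEOREM 3.5.** *Let $f$ be 1-Lipschitz, $\delta=1$, and $0\le\sigma\le1$. Let (3.2) hold, and let $\ln(1/\rho)\le\eta^{-9}$. The points that are poor for $\rho$ fill at most a fraction $\eta^{1/3}$ of any cube of radius $\rho$.*

*Proof.* After subdividing the cube we may assume $\rho\le1$. By Lemma 3.3 and Markov's inequality, it suffices to show that a start as in Lemma 3.4 is not poor. Condition on such a start, and let $D$ be the decrease of $f$ during the epoch. An update caused by heads in step 2 is a *coin update*.

Suppose the epoch is regular and makes $T$ updates. By (3.5), Lemma 3.1 applies with $w=-g/\|g\|$ and $\tau=2\eta/\alpha$. Each returned vector is within $8\sqrt n\,\eta/\alpha\le\theta$ of $w$. By (3.4), Lemma 3.2 applies with $\omega_k$ equal to the value of $\|g\|$ at the $k$th update. Evaluating $\kappa$ just before each update, we obtain

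$$\sum_{\text{updates}}\kappa_+\ge\mu T/200-\theta T .$$

An update caused by a test has $\kappa\le\beta\sqrt{2\Lambda}+2\eta\le\alpha/1000$, by (3.5) and R3. So the coin updates contribute at least $\mu T/250-\theta T$ to this sum. By Lemma 3.4, this happens with probability at least $1/2$.

Next consider negative values of $\kappa$. An accepted trial in step 2 with $\kappa<0$ leads to a coin update with probability at most $\theta$, and otherwise to a slow test. The expected number of coin updates with $\kappa<0$ is thus at most $11T\theta/(1-\theta)\le12\theta T$. Since $\kappa\ge-1$,

$$\mathbb E\sum_{\text{coin updates}}(\kappa-\theta)\ge\mu T/500-14\theta T. \tag{3.6}$$

It remains to relate this sum to $D$. Consider a trial in step 2, and condition on the past and on its $\xi$ and $j$. Put $\Phi=(-\Psi)_+$. The trial lowers $f$ by at least $(-\psi(t))_+\ge\Phi(t)-s'$. Integration by parts gives

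$$\frac1\lambda\int_0^\lambda\Phi=\Phi(0)+\int_0^\lambda\Big(1-\frac t\lambda\Big)\Phi'(t)\,dt\ \ge\ \frac\lambda\theta\,\mathbb E\big[-\Psi'(t)\,1_{\{\Psi(t)<0\}}1_{\text{heads}}\big].$$

In a regular epoch, R1 shows that $\Psi(t)<0$ exactly when the trial is accepted. In that case $-\Psi'(t)\ge\kappa-\theta$ at the new anchor.

Sum over the cycles, recalling that no trial increases the value of the incumbent. By (3.6),

$$\mathbb ED\ge\frac\lambda\theta\Big(\frac{\mu T}{500}-14\theta T-4Np\Big)-N\eta\ge\frac{\lambda T}\theta\Big(\frac\mu{500}-15\theta\Big).$$

Now $15\theta\le\mu/1000$ and $\lambda T/\theta\ge10^{-4}$. Hence $\mathbb ED\ge10^{-7}\mu$. ∎

In the remaining results, $x_i$ is the incumbent at the start of epoch $i$.

**THEOREM 3.6.** *Let A1–A3 hold, and let $0<\epsilon\le L$. Put*

$$\alpha=\frac\epsilon{3L},\qquad S=\Big\lceil3\cdot10^7\Big(1+\frac\Delta{\delta\epsilon}\Big)\Big\rceil,\qquad\frac1\eta=\Big\lceil\frac{(nS/\alpha)^{50}}{c_0}\Big\rceil .$$

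*Draw $x_1$ uniformly from the cube of radius $\delta\epsilon/L$ centered at $x_0$, and run $S$ epochs with length unit $\delta$. If $\hat x$ is chosen uniformly from $x_1,\dots,x_S$, then $\mathbb E\mu_\delta(\hat x)\le\epsilon$. The number of trials is*

$$O\!\left(\frac{nL^2}{\epsilon^2}\Big(1+\frac\Delta{\delta\epsilon}\Big)\ln^4\frac{nSL}\epsilon\right).$$

*Proof.* The number of trials follows from (3.3).

Measure lengths in units of $\delta$ and values in units of $L\delta$. The function becomes 1-Lipschitz, and the coefficient in (1.1) becomes $\sigma\delta/L\le1$. There are at most $SN\le\eta^{-1/6}$ trials. Each new anchor adds at most $15\eta^{-8}\Lambda$ to the logarithm of the inverse radius. So all radii satisfy $\ln(1/\rho)\le\eta^{-9}$.

Each $x_i$ is either $x_1$ or an earlier trial point, and each of these was drawn uniformly from its cube. Apply Theorem 3.5 to all of them, accepted or not. The probability that $x_i$ is poor for its radius is at most $(SN+1)\eta^{1/3}\le\alpha$. In the original units, this gives

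$$\mathbb E\mu_\delta(x_i)\le2\alpha L+10^7\,\mathbb E[f(x_i)-f(x_{i+1})]/\delta .$$

Average over $i$, and use $f(x_1)-\inf f\le\Delta+\delta\epsilon$. ∎

The next theorem needs none of A1–A3.

**THEOREM 3.7.** *Let $f:\mathbb R^n\to\mathbb R$ be Borel measurable, and let $\sigma\ge0$. Draw $x_1$ uniformly from any cube. Run epoch $i$ with*

$$\delta_i=\alpha_i=1/i,\qquad1/\eta_i=\lceil(ni^2)^{50}/c_0\rceil .$$

*Almost surely, every limit point $\bar x$ of the incumbents near which $f$ is Lipschitz satisfies $0\in\partial f(\bar x)$.*

*Proof.* Fix a closed ball $V$, with rational center and radius, on which $f$ is Lipschitz. Choose a Lipschitz constant $L\ge\max\{1,\sigma\}$, and extend $f|_V$ to an $L$-Lipschitz function on $\mathbb R^n$.

The first $i$ epochs make at most $\eta_i^{-1/6}$ trials. As in the preceding proof, for large $i$ the point $x_i$ is poor for the rescaled extension with probability at most $2\eta_i^{1/6}$. These probabilities are summable.

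Let $I_V$ be the set of $i$ such that $B(x_i,\delta_i)\subset\operatorname{int}V$ and $\mu_{\delta_i}(x_i)\ge L/i$. Such an epoch runs identically on $f$ and on the extension. By monotonicity, the decreases in these epochs total at most $L\operatorname{diam}V$. Hence

$$\mathbb E\sum_{i\in I_V}\delta_i\,\mu_{\delta_i}(x_i)<\infty .$$

Almost surely the sum is finite for all of the countably many balls $V$.

Suppose that $f$ is Lipschitz near a limit point $\bar x$ and $0\notin\partial f(\bar x)$. By upper semicontinuity of $\partial f$, there are $r,m>0$ with $\mu_\delta(x)\ge m$ for $x\in B(\bar x,2r)$ and $\delta\le r$. We may take $B(\bar x,3r)\subset\operatorname{int}V$ for one of the balls $V$. Then

$$\sum_{i:\,x_i\in B(\bar x,2r)}\delta_i<\infty. \tag{3.7}$$

Since $\sum_i\delta_i=\infty$, the sequence $\{x_i\}$ leaves $B(\bar x,2r)$ infinitely often. Epoch $i$ stays within $\delta_i$ of $x_i$, so the sequence also enters $B(\bar x,r)$ infinitely often. Each passage from the smaller ball to the outside of the larger contributes at least $r$ to (3.7). This is a contradiction. ∎

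**COROLLARY 3.8.** *In the setting of Theorem 3.7, almost surely every limit point near which $f$ is convex is a local minimizer, and $\nabla f=0$ at every limit point where $f$ is strictly differentiable.*

*Proof.* In both cases $f$ is Lipschitz near the point. Its Clarke subdifferential there is, respectively, the convex subdifferential or $\{\nabla f\}$ [3, section 2.2]. ∎

### 3.4. Parallel algorithm.

Suppose that $\lceil n/2\rceil$ processors share the incumbent. In Lemma 3.1, disjoint pairs from the list can be processed simultaneously. All probes of one round are tested against the same incumbent. If any are accepted, the one with the smallest index becomes the new incumbent. The other operations are unchanged.

**COROLLARY 3.9.** *Under the hypotheses of Theorem 3.6, the parallel version has the same guarantee and takes $\tilde O((L/\epsilon)^4(1+\Delta/(\delta\epsilon)))$ rounds.*

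*Proof.* The selection rule uses only the outcomes of (1.1). It can therefore be used in the model run of Lemma 3.3, and the analysis is unchanged. An update takes $O(\Lambda\ln 2n)$ rounds. An epoch thus takes $O(MQ+T\Lambda^2)=O(\alpha^{-4}\Lambda^4)$ rounds. ∎

## 4. The starting point and future research.

A routine hidden-cone argument shows that Theorem 3.6 cannot hold from a prescribed first incumbent. Let $n\ge2$, $\epsilon<1/4$, and $\|v\|=1$, and put

$$f_v(x)=\max\big\{\tfrac12\|x-(v^Tx)v\|-2\epsilon\,v^Tx,\ -1\big\}.$$

Conditions A1 and A2 hold with $x_0=0$ and $L=\Delta=1$, and $\mu_1(0)=2\epsilon$.

A trial from the origin can be accepted only if its angle with $v$ is less than $\arctan4\epsilon$. For $v$ uniform on the sphere, this has probability at most $(4\epsilon)^{n-1}/2$. Compare any accept/reject search with its run under constant rejection, which does not depend on $v$. For some $v$, the search is still at the origin after $\lfloor(4\epsilon)^{1-n}\rfloor$ trials with probability at least $1/2$.

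We have not treated noisy tests or constraints, and we do not claim that the bound of Theorem 3.6 is optimal.

## 5. Conclusion and final remarks.

With randomization and a perturbed start, the outcomes of the sufficient decrease test suffice to find approximate stationary points of any Lipschitz function that is bounded below. The number of trials is nearly linear in the dimension. Local convexity, which in [10] yields finitely many directional inequalities, now yields a local minimizer. In particular, on the Dennis–Woods function discussed in [10], the incumbents of Theorem 3.7 converge almost surely to the minimizer.

The bounds count trials in exact arithmetic. The constants are large, the probes can be far shorter than machine precision, and the cost of the centroids in Lemma 3.2 is not counted. We report no numerical experiments and make no claim of practical efficiency.
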